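# Automatic Learning from Repetitive Texts Is Ordered by Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-text presents every word of a language exactly $k$ times. We ask how the power of automatic learners depends on $k$, and show that the dependence is arithmetical. For every $m\geq 1$ there is an automatic family of finite languages which is automatically learnable from $k$-text iff $m$ does not divide $k$. Hence learnability from $k$-text implies learnability from $k'$-text iff $k'$ divides $k$. For example, some family is learnable if every word is shown once or if every word is shown three times, but not if every word is shown twice. The negative results hold for all conjecture spaces and also for partial learning.

**Keywords:** Inductive inference, automatic family, automatic learner, balanced text, divisibility, Ramsey theory.

## 1. Introduction

In the model of Gold (1967), a learner reads an enumeration of a language, called a text, and has to converge to an index of that language. Angluin (1980) characterised the learnable indexed families by means of tell-tale sets. Repetitions play no role in this theory, because a learner which stores all data can delete or insert them at will.

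They do play a role when memory is restricted. Osherson, Stob and Weinstein (1986) introduced fat texts, in which every word occurs infinitely often. More recently, Kleinberg, Mehrotra, Saberi and Velegkas (2026) showed that memoryless language generation benefits from texts in which every word occurs only finitely often. Jain, Luo and Stephan (2012) introduced automatic learners, whose memory updates are recognised by a finite automaton. They proved that such learners can learn every automatic family with tell-tale sets from fat text, but not from arbitrary text. Jia (2013) found families for which texts without repetitions help as well.

The closest earlier work is that of Hölzl, Jain, Schlicht, Seidel and Stephan (2017), who introduced $k$-texts. They compared "exactly $k$ times" with "at most $k$ times" and "at least $k$ times". They also proved that the tell-tale condition characterises *verifiability* from $k$-text, whatever the value of $k$. Their learners for particular families handle all $k$ alike, by forming sums and dividing by $k$.

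The present work asks whether the value of $k$ matters for learning, a question which does not seem to have been considered. One might expect that it is irrelevant, or that learning power is monotone in $k$. Neither is the case. The criteria are pairwise different, and their inclusions are exactly those given by divisibility. In particular, learning from 2-text and learning from 3-text are incomparable. As a by-product, the tell-tale condition does not suffice for automatic learning from one-one or balanced text, which Hölzl et al. (2017) left open.

The positive half of the proof runs a small automaton at each position of the data words. The state of each automaton depends on the order of the data. However, a suitable combination of the states does not, and it yields an invariant with values in a finite group. On $k$-texts for two competing languages the invariant differs by $k$ times an element of order $m$. The negative half shows that, when $m$ divides $k$, no automatic learner can replace this invariant by a better one.

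Section 3 states the main result and gives the learner. Section 4 constructs the invariant and Section 5 proves the lower bound.

## 2. Definitions and notations

The *convolution* of several words writes them on parallel tracks, padded with blanks. A relation or function is *automatic* if the convolutions of the tuples in its graph form a regular set. A family $\{L_e : e\in I\}$ is *automatic* if $I$ is regular and the relation $x\in L_e$ is automatic.

A *text* for $L$ is an infinite sequence which consists of all words of $L$ and possibly pause symbols $\#$. It is a *$k$-text* if every word of $L$ occurs exactly $k$ times. It is *one-one* if $k=1$, *fat* if $k=\infty$, and *balanced* if it is a $k$-text for some $k\leq\infty$. From now on $k$, $k'$ and $m$ are positive integers.

**Definition 2.1** (Jain, Luo and Stephan (2012))**.** An *automatic learner* is an automatic function which maps a memory word and a datum to a new memory word and a conjecture. Its memory is initially empty. It *learns* a family from $k$-text if, on every $k$-text for a member $L$, its conjectures converge to an index of $L$. It *partially learns* the family from $k$-text if, on every such text, exactly one conjecture occurs infinitely often and this conjecture is an index of $L$.

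Automatic functions have regular domains, so learners may be taken to be total. Let $\mathbf{Aut}_k$ be the collection of automatic families which are automatically learnable from $k$-text.

We write $\mathbb Z[V]$ for the group of formal integer combinations of elements of a set $V$. Maps defined on $V$ or $V^d$ are extended linearly or multilinearly without further mention.

For a finite alphabet $\Lambda$, take a word of length $N$ made of letters and $d$ variables, in which each variable occurs. Substitution gives an injection $\Lambda^d\to\Lambda^N$, called a *$d$-dimensional subspace*. A *line* is a subspace of dimension 1. The lines of a subspace are its compositions with the lines of $\Lambda^d$. Besides Ramsey's theorem, we use the following two results.

**Theorem 2.2** (Graham and Rothschild (1971))**.** *For all $\Lambda$, $d$ and $c$ there is an $N$ such that, whenever the lines of $\Lambda^N$ are coloured with $c$ colours, all lines of some $d$-dimensional subspace have the same colour.*

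**Theorem 2.3** (Furstenberg and Katznelson (1991))**.** *For all $\Lambda$ and $\delta>0$ there is a $d$ such that every subset of $\Lambda^d$ of density at least $\delta$ contains the range of a line.*

## 3. The divisibility hierarchy

**Theorem 3.1.** *For every $m$ there is an automatic family $\mathcal L_m$ of finite nonempty languages with the following properties.*

1. *One automatic learner learns $\mathcal L_m$ from fat text and from $k$-text for all $k$ with $m\nmid k$.*
2. *If $m\mid k$, then no automatic learner learns or partially learns $\mathcal L_m$ from $k$-text, whatever its conjecture space.*

The theorem follows from Proposition 3.6 and Theorems 4.1 and 5.1. We first record its consequences.

**Corollary 3.2.** *$\mathbf{Aut}_k\subseteq\mathbf{Aut}_{k'}$ iff $k'\mid k$. Furthermore, for every finite set $D$ of positive integers, some automatic family belongs to $\mathbf{Aut}_k$ exactly for those $k$ which have no divisor in $D$.*

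**Proof.** Suppose that $k'\mid k$. Repeating each datum $k/k'$ times turns a $k'$-text into a $k$-text. A learner can perform these repetitions within one update, as in Proposition 3.6 of Hölzl et al. (2017). If $k'\nmid k$, then $\mathcal L_{k'}\in\mathbf{Aut}_k\setminus\mathbf{Aut}_{k'}$.

For the second claim, take the union of the $\mathcal L_m$ with $m\in D$, written over disjoint alphabets. The first word of a text shows which learner has to be run. □

The families are built from finite objects. Let $\Lambda\subseteq A^t$. Suppose that $x,x',y,y'\in\Lambda$, and that $y,y'$ arise from $x,x'$ by exchanging their entries in some set of coordinates. Then $x+x'-y-y'\in\mathbb Z[\Lambda]$ is called a *swap*.

**Definition 3.3.** An *$m$-scheme* consists of a finite alphabet $A\supseteq\{0,1\}$, a set $\Lambda\subseteq A^t$, a nonzero $\kappa\in\mathbb Z[\Lambda]$ and a map $\varphi$ from $\Lambda$ to a finite abelian group $G$ such that:

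- (S1) $m\kappa$ is an integer combination of swaps.
- (S2) $\varphi(\kappa)$ has order $m$.
- (S3) There is a deterministic finite automaton over $A$ such that, for all sequences $x_1,\ldots,x_s$ in $\Lambda$, the sum $\sum_j\varphi(x_j)$ is determined by the $t$ states reached on the words $x_1(i)\cdots x_s(i)$, $1\le i\le t$.

The next example shows how automata as in (S3) can detect more than letter counts do. It is not needed for the proofs. It was suggested by the magic square of Mermin (1990), in which operators commute although their local factors do not.

**Example 3.4.** Consider a sequence of rows and columns of a table with three rows and two columns. For each of the six pairs of cells $(a,1),(a',2)$ with $a\neq a'$, count modulo 2 the pairs of times $j<j'$ such that item $j$ contains the first cell and item $j'$ contains the second.

Two different rows contribute 1 to the sum of the six counters. Every other pair of items contributes 0, 2 or 6. So $k$ copies of each row give the sum $k$ modulo 2 and $k$ copies of each column give 0, in any order. Yet in both cases every cell is covered exactly $k$ times.

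By (S1) the coefficients of $\kappa$ add up to zero. We can therefore write
$$\kappa=\lambda_1+\cdots+\lambda_r-\lambda'_1-\cdots-\lambda'_r,$$
where $r\geq1$, repetitions are allowed, and no $\lambda_i$ equals any $\lambda'_j$.

**Definition 3.5.** Fix an $m$-scheme. For positions $p=(p_1<\cdots<p_t)$ in $\{1,\ldots,n\}$, let $y|p=(y(p_1),\ldots,y(p_t))$ and $Y_{n,p}=\{y\in A^n : y|p\in\Lambda\}$.

A *key* $c$ is the convolution of a binary word of length $n$ marking $p$ with pairwise distinct words $y_1,\ldots,y_r,y'_1,\ldots,y'_r\in A^n$ such that $y_i|p=\lambda_i$ and $y'_i|p=\lambda'_i$. Keys are written over an alphabet disjoint from $A$. The family $\mathcal L_m$ consists of the languages
$$L_{c0}=\{c\}\cup\bigl(Y_{n,p}\setminus\{y'_1,\ldots,y'_r\}\bigr),\qquad L_{c1}=\{c\}\cup\bigl(Y_{n,p}\setminus\{y_1,\ldots,y_r\}\bigr).$$

As $t$ and $r$ are constants, this family is automatic. The key occurs in the text, so the learner has only one bit to determine. The difficulty is that the key may come last.

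**Proposition 3.6.** *The family $\mathcal L_m$ satisfies the first claim of Theorem 3.1.*

**Proof.**

**Algorithm.** The learner stores the convolution of the following items:

- for each position $i$, the state of the automaton from (S3) after reading the $i$-th letters of all data from $A^*$ seen so far;
- the key, once it has appeared, and the number $\bar k$ of its occurrences modulo $|G|$;
- whether some $y_i$ or some $y_i'$ has appeared after the key.

Until it has the key $c$ and a word from $A^*$, the learner outputs a fixed index. If some $y_i$ has appeared after the key, it conjectures $c0$, and if some $y_i'$ has, it conjectures $c1$. Otherwise it obtains the sum of the values $\varphi(y|p)$ over the data from the states at the marked positions. It conjectures $c0$ if this sum equals
$$\bar k\cdot\Bigl(|A|^{n-t}\sum_{\lambda\in\Lambda}\varphi(\lambda)-\sum_{i=1}^r\varphi(\lambda'_i)\Bigr),$$
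and $c1$ if it does not.

**Verification.** A finite automaton can collect the $t$ marked states and compute $|A|^{n-t}$ modulo $|G|$, so the learner is automatic. On a fat text, the third item eventually gives the correct answer. On a $k$-text for $L_{c0}$ the final sum is the displayed value. On a $k$-text for $L_{c1}$ it differs from that value by $k\varphi(\kappa)$, which is nonzero if $m\nmid k$. □

## 4. Constructing the schemes

**Theorem 4.1.** *For every $m$ there is an $m$-scheme.*

We first find the invariant in a ring and then show that automata can compute it. Rings are commutative with 1, and an *extension* of $R$ is a ring having $R$ as a subring. We write $[a]$ for the generator of $\mathbb Z[R]$ belonging to $a\in R$. Let $\equiv$ denote congruence modulo all elements
$$[a+b]-[a]-[b]\quad\text{with } ab=0.$$
Congruences persist in extensions, and $[0]\equiv0$.

**Lemma 4.2.** *If $a,b,c,d\in R$ are nilpotent and $(X-a)(X-b)=(X-c)(X-d)$, then $[a]+[b]\equiv[c]+[d]$ in some extension of $R$.*

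**Proof.** Let $\delta=c-a=b-d$. Substituting $X=a$ gives $\delta a=\delta d$. Choose $N\geq1$ with $a^N=0$. Adjoin variables $y_0,\ldots,y_N,g_1,\ldots,g_N$ subject to
$$y_0=a,\qquad y_N=d,\qquad g_i(g_i-y_{i-1})=g_i(g_i-y_i)=0,\qquad \delta(g_i-a)=\delta(y_i-a)=0.$$
For $y\in\{y_{i-1},y_i\}$, both $g_i$ and $g_i+\delta$ annihilate $y-g_i$. Hence $[y+\delta]-[y]\equiv[g_i+\delta]-[g_i]$. Chaining these congruences gives $[c]-[a]\equiv[b]-[d]$.

It remains to show that $R$ embeds in the new ring. We define an $R$-linear map $\theta$ from the polynomial ring to $R$ with $\theta(1)=1$ which vanishes on the ideal of relations. Let $\mu$ be a monomial of degree $e$. If all $g_i$ occur in $\mu$, put $\theta(\mu)=0$. Otherwise let $i$ be least such that $g_i$ does not occur. Let $e_0$ be the degree of $\mu$ in the variables with index below $i$, and put $\theta(\mu)=a^{e_0}d^{e-e_0}$.

The variable $y_0$ is always counted in $e_0$ and $y_N$ never is. This handles all multiples of the first two relations. If $g_j$ occurs in a monomial, then $g_j,y_{j-1},y_j$ are either all counted or all not counted. This handles the quadratic relations. Finally, $\delta\theta(\mu)=\delta a^e$ for every monomial $\mu$, since $\delta a=\delta d$ and $a^N=0$. This handles the remaining relations. □

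The next argument is modelled on the resolutions of Bott and Samelson (1958), which build a permutation from exchanges of two elements.

**Lemma 4.3.** *If $a_1,\ldots,a_n,b_1,\ldots,b_n\in R$ are nilpotent and $\prod_i(X-a_i)=\prod_i(X-b_i)$, then $\sum_i[a_i]\equiv\sum_i[b_i]$ in some extension of $R$.*

**Proof.** Every root of $\prod_i(X-a_i)$ is nilpotent. We claim that, for each root $b$, some extension contains nilpotent $a'_1,\ldots,a'_{n-1}$ with
$$\prod_{i\le n}(X-a_i)=(X-b)\prod_{i<n}(X-a'_i)\quad\text{and}\quad\sum_{i\le n}[a_i]\equiv[b]+\sum_{i<n}[a'_i].$$
The lemma follows by taking $b=b_n$, cancelling the monic factor $X-b_n$ and repeating.

The claim is trivial for $n=1$. For $n>1$, let $f=\prod_{i<n}(X-a_i)$, so that $f(b)(b-a_n)=0$. Adjoin a variable $c$ subject to $f(c)=0$ and $(b-c)(b-a_n)=0$.

To see that this is an extension, let $\theta(h)$ be the value at $b$ of the remainder of the polynomial $h$ modulo $f$. Then $\theta$ is $R$-linear, $\theta(1)=1$, and $(b-a_n)\theta(h)=(b-a_n)h(b)$. So $\theta$ vanishes on all multiples of both relations.

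Now apply the induction hypothesis to $a_1,\ldots,a_{n-1}$ and the root $c$. Then apply Lemma 4.2 to the identity $(X-c)(X-a_n)=(X-b)(X-(c+a_n-b))$. □

**Definition 4.4.** Fix $m$ and $R$. A *diagram* consists of a finite set $V$, an element $o\in V$, a set of triples $(w,u,v)\in V^3$ called *splittings*, and an element $\kappa\in\mathbb Z[V]$. Every $(w,w,o)$ has to be a splitting, and $m\kappa$ has to lie in the group $J$ generated by the elements $w-u-v$ for splittings $(w,u,v)$. Note that $o\in J$.

A *cover* of this diagram is a diagram $(V',o',\kappa')$ with a map $\rho:V'\to V$ which sends $o'$ to $o$, splittings to splittings, and $\kappa'$ into $\kappa+\mathbb Zo$.

A *feature* is a map $f:V\to\{0,1\}\subseteq\mathbb Z$ with $f(w)=f(u)+f(v)$ for all splittings. Two features are *exclusive* if their product is zero. A *tensor* is a map $V^d\to R$. The tensor $(f_1\otimes\cdots\otimes f_d)(w_1,\ldots,w_d)=\prod_if_i(w_i)$ is *elementary* if any two of the features $f_i$ are equal or exclusive.

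Every feature vanishes on $m\kappa$ and hence on $\kappa$. Covers can be composed. Tensors are pulled back to a cover by composing with $\rho$, and elementary tensors stay elementary.

**Lemma 4.5.** *Suppose that $\Psi:V^s\to R$ vanishes whenever one argument lies in $J+\mathbb Z\kappa$, and whenever two arguments are members of a common splitting. Then, on some cover, $\Psi$ is an $R$-linear combination of tensors $f_1\otimes\cdots\otimes f_s$ with pairwise exclusive features.*

**Proof.** Let $H=\mathbb Z[V]/(J+\mathbb Z\kappa)$, so that $\Psi$ is a multilinear map on $H^s$. A *point* is a quadruple $(j,w,\pm,c)$ with a *layer* $j\in\{1,\ldots,s\}$, a *name* $w\in V$, a sign and a copy number $c\in\mathbb N$. Its *weight* is $\pm w\in H$.

Consider the pairs $(E,w)$, with $E$ a finite set of points and $w\in V$, such that the weights of $E$ add up to $w$ in every layer and at least one of the following holds:

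- (i) $w$ and all names in $E$ are members of one splitting;
- (ii) $w=o$ and $E$ lies in one layer.

Pairs of kind (ii), and also their sets $E$, are called *null*. Three pairs $(E,w),(E_1,u),(E_2,v)$ form a splitting if $(w,u,v)$ is a splitting and $E$ is the disjoint union of $E_1$ and $E_2$. Put $o'=(\emptyset,o)$ and $\rho(E,w)=w$.

Every point $\alpha$ gives a feature $f_\alpha$, which has value 1 iff $\alpha\in E$. By multilinearity, the pullback of $\Psi$ is
$$\sum\Psi(\mathrm{weight}(\alpha_1),\ldots,\mathrm{weight}(\alpha_s))\;f_{\alpha_1}\otimes\cdots\otimes f_{\alpha_s},$$
where $\alpha_j$ ranges over layer $j$. If two features in a term are not exclusive, their points lie in a common pair. That pair is of kind (i), so the coefficient of the term is zero.

It remains to find $\kappa'$. Write $\sim$ for congruence modulo the new splittings. Call a combination of pairs *neutral* if all $f_\alpha$ vanish on it. Congruent combinations are both neutral or both not. We need three facts.

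*First, a neutral combination of null pairs is congruent to zero.* We may treat one layer at a time, and write the combination as $\sum_i E_i-\sum_j E'_j$. Match the occurrences of each point on the positive side with its occurrences on the negative side. For two matched occurrences of $\alpha$, choose unused points $\alpha'$ and $\alpha''$ with the same layer and name, of the same and of the opposite sign respectively. Replace both occurrences by $\alpha'$.

If this turns $E$ into $\tilde E$, then $E+\{\alpha',\alpha''\}\sim\tilde E+\{\alpha,\alpha''\}$, because both sides split the same null set. So the two changes cancel. In the end the $E_i$ are pairwise disjoint, the $E'_j$ are pairwise disjoint, and the two unions are equal. Both sums are congruent to this union.

*Second, let $\hat w$ be the pair over $w$ with the points $(j,w,+,0)$, $1\le j\le s$, and extend $w\mapsto\hat w$ linearly. Then $m\hat\kappa\sim\nu$ for a combination $\nu$ of null pairs.* Consider two pairs $(E,w)$ and $(E',w)$ which satisfy (i) for the same splitting. We show that they are congruent up to null pairs. By passing through a third pair, we may assume that $E$ and $E'$ are disjoint. Add to $E\cup E'$ one unused point of name $w$ and negative sign in each layer. The resulting pair over $w$ arises from either given pair by adding $s$ null sets, as required.

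Now let $(w,u,v)$ be a splitting. Disjoint copies of $\hat u$ and $\hat v$ form a splitting with their union. Hence $\hat w-\hat u-\hat v$ is congruent to a combination of null pairs. As $m\kappa\in J$, so is $m\hat\kappa$.

*Third, $\hat\kappa-\nu_0$ is neutral for some combination $\nu_0$ of null pairs.* In each layer, the formal sum $\sum_\alpha f_\alpha(\hat\kappa)\,\alpha$ has weight $\kappa=0$ in $H$. By adding and subtracting null sets with two points, each term $+\alpha$ or $-\alpha$ can be replaced by an unused point with coefficient $+1$. What is left is a null set.

Put $\kappa'=\hat\kappa-\nu_0$. Then $m\kappa'\sim\nu-m\nu_0\sim0$ by the first fact, and $\rho(\kappa')\in\kappa+\mathbb Zo$. Finally, restrict to a finite set of pairs which contains $o'$, the support of $\kappa'$ and the splittings witnessing $m\kappa'\sim0$. □

Call a tensor $\Theta:V^d\to R$ *admissible* if it has the following properties.

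- (a) It vanishes whenever an argument lies in $J$.
- (b) For every splitting $(w,u,v)$, it vanishes whenever one argument is $u$ and another is $v$.
- (c) If $w$ is put into a nonempty set of argument places and the other arguments are fixed, the resulting function $h:V\to R$ satisfies $h(\kappa)=0$.

Admissibility is preserved by linear combinations and pullbacks. Elementary tensors are admissible. For (b), if $f_i(u)=f_j(v)=1$, then both features are 1 at $w$, so they are equal, and $f_i(w)=2$ is a contradiction. For (c), a nonempty product of the $f_i$ is zero or a feature.

**Lemma 4.6.** *Every admissible tensor is, on some cover, an $R$-linear combination of elementary tensors.*

**Proof.** Suppose that $\Theta$ is admissible and vanishes on all tuples with fewer than $s$ distinct entries. For $s=1$ this is no restriction. We pass to a cover and subtract a combination of elementary tensors so that the result also vanishes on tuples with exactly $s$ distinct entries. Doing this for $s=1,\ldots,d$ proves the lemma.

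Let $\pi$ be a partition of the argument places into $s$ blocks, numbered in some way. Let $\Psi_\pi(w_1,\ldots,w_s)$ be the value of $\Theta$ with $w_j$ in all places of block $j$.

By (a) and (b), $\Psi_\pi$ vanishes when an argument is in $J$. By (c), it vanishes when an argument is $\kappa$. It vanishes when two arguments are the same element of $V$, by the assumption on $\Theta$. It also vanishes when two arguments are the parts $u,v$ of a splitting, by (b). By multilinearity it therefore satisfies the hypothesis of Lemma 4.5.

Apply that lemma to the $\Psi_\pi$ one after the other; their hypotheses are preserved by pullback. In each resulting product, put $f_j$ into all places of block $j$. This gives a combination $\Theta_\pi$ of elementary tensors.

Now consider a tuple with at most $s$ distinct entries. By exclusivity, $\Theta_\pi$ vanishes on it unless different blocks of $\pi$ contain different entries. This happens only if $\pi$ is precisely the equality pattern of the tuple, and in that case $\Theta_\pi$ agrees with $\Theta$. So $\Theta-\sum_\pi\Theta_\pi$ is as required. □

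**Proof of Theorem 4.1.** For $m=1$, take $\Lambda=\{0,1\}^2$, a nonzero swap $\kappa$ and the trivial group. Now let $m\geq2$.

Start with $(\mathbb Z/m\mathbb Z)[\varepsilon]/(\varepsilon^2)$ and successively adjoin roots of monic polynomials until $X^m+\varepsilon=\prod_{i=1}^m(X+\xi_i)$. The $\xi_i$ are nilpotent and
$$\prod_i(1+\xi_iX)=1+\varepsilon X^m.$$
The right side has derivative zero. Taking logarithmic derivatives shows that $\sum_i\xi_i^j=0$ for all $j\geq1$. Moreover, $\prod_i(X-\xi_i)^m=(X^m\pm\varepsilon)^m=X^{m^2}$. By Lemma 4.3, $m\sum_i[\xi_i]\equiv0$ in some extension $R$.

So a suitable finite subset of $R$ is a diagram, with $o=0$, with the splittings $(a+b,a,b)$ for $ab=0$, and with $\kappa=\sum_i[\xi_i]$. The tensors $(w_1,\ldots,w_d)\mapsto w_1\cdots w_d$ are admissible; (c) is the vanishing of the power sums. By Lemma 4.6 there is a cover $\rho:V\to R$ on which those with $1\le d\le m$ are all combinations of elementary tensors. From now on $o$ and $\kappa$ refer to this cover. By adding a multiple of $o$, we arrange that the coefficients of $\kappa$ add up to zero.

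Let $A=\{0,1\}^m$, with two letters renamed as 0 and 1. Introduce one coordinate for each elementary tensor $f_1\otimes\cdots\otimes f_d$ used. In this coordinate, give $w\in V$ the letter $(f_1(w),\ldots,f_d(w),0,\ldots,0)$. This defines a map $w\mapsto\bar w\in A^t$. Let $\Lambda$ be its range, and let $\bar\kappa$ be the distinguished element of the scheme.

For a splitting $(w,u,v)$, in every coordinate one of $\bar u,\bar v$ has the zero letter and the other has the letter of $\bar w$, by the argument for (b). Thus $\bar w+\bar o-\bar u-\bar v$ is a swap. When $m\kappa$ is written as a combination of elements $w-u-v$, the coefficients add up to zero. So $m\kappa$ is the same combination of the elements $w+o-u-v$. This proves (S1).

Put $\varphi(\bar w)=1+\rho(w)X$ in the unit group of $R[X]/(X^{m+1})$. This is well defined by the case $d=1$. Since $mR=0$, these units have finite order and generate a finite abelian group $G$. We have $\varphi(\bar\kappa)=1+\varepsilon X^m$, which has order $m$. This proves (S2) and shows that $\bar\kappa\ne0$.

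Finally, the coefficient of $X^d$ in $\prod_j\varphi(\bar w_j)$ is $\sum_{j_1<\cdots<j_d}\rho(w_{j_1})\cdots\rho(w_{j_d})$. This is a fixed $R$-linear combination of the numbers
$$\sum_{j_1<\cdots<j_d}f_1(w_{j_1})\cdots f_d(w_{j_d})\pmod m.$$
An automaton computes these numbers with counters $c_1,\ldots,c_m$ modulo $m$, initially zero, and the constant $c_0=1$. On the letter $(e_1,\ldots,e_m)$ it simultaneously adds $e_ic_{i-1}$ to each $c_i$. This proves (S3). □

## 5. Texts which cannot be told apart

Throughout this section an $m$-scheme and a multiple $k$ of $m$ are fixed.

**Theorem 5.1.** *For every automatic learner there are a key $c$ and $k$-texts for $L_{c0}$ and $L_{c1}$ on which the conjectures of the learner coincide from some point on.*

The proof finds many pairs of data sequences which lead to the same memory. It then combines some of them so that almost all differences cancel. The main obstacle is that no word may be used more than $k$ times. We therefore attach labels to the data, and arrange that each pair can be withdrawn afterwards without changing the memory at its end.

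A *payload* is an element of $P=\Lambda^N$. It is written as a word in $A^{tN}$ with $t$ *segments*, where segment $i$ lists the $i$-th coordinates. A *product set* is a nonempty subset $U\times V$ of $P$, where $U$ is a set of contents for some of the segments and $V$ is a set of contents for the others.

The entropy argument in the next lemma is taken from the proof of Theorem 4 of Iyer and Rao (2024).

**Lemma 5.2.** *For every $C\geq1$ there is an $N$ such that the following holds for all $T\geq1$ and all subgroups $\Delta$ of $\mathbb Z[P]$. Suppose that for every product set $U\times V$ there are $\mathcal U\subseteq U^T$ and $\mathcal V\subseteq V^T$ such that*

- *$|\mathcal U||\mathcal V|\geq(|U||V|/C)^T$, and*
- *the formal sum $\sum_j(u_j,v_j)$ is constant modulo $\Delta$ for $u\in\mathcal U$ and $v\in\mathcal V$.*

*Then some line $\ell:\Lambda\to P$ maps all swaps into $\Delta$.*

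**Proof.** Let $U,V,\mathcal U,\mathcal V$ be as in the hypothesis, and let $u$ and $v$ be uniformly distributed on $\mathcal U$ and $\mathcal V$. The chain rule for entropy gives
$$\sum_{j=1}^T\bigl(\mathrm H(u_j\mid u_{<j})+\mathrm H(v_j\mid v_{>j})\bigr)=\log(|\mathcal U||\mathcal V|).$$
So we can fix $j$ and values of $u_{<j}$ and $v_{>j}$ such that the sets $U_0$ and $V_0$ of possible values of $u_j$ and $v_j$ satisfy $|U_0||V_0|\geq|U||V|/C$.

Take two members of $\mathcal U$ with the fixed prefix and two members of $\mathcal V$ with the fixed suffix. In the alternating sum over their four combinations, all terms with index other than $j$ cancel. Hence
$$(x,y)+(x',y')-(x,y')-(x',y)\in\Delta\qquad\text{for all }x,x'\in U_0,\ y,y'\in V_0.\tag{1}$$

Choose $d$ by Theorem 2.3 for four letters and density $1/C$. Colour each line of $\Lambda^N$ by the set of swaps which it maps into $\Delta$. By Theorem 2.2, for some $N$ depending only on $C$ and $\Lambda$, there is a $d$-dimensional subspace whose lines all have the same colour.

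Consider a nonzero swap, and let $\Lambda_0$ be the set of its four terms. The subspace maps $\Lambda_0^d$ bijectively onto a product set $U\times V$. The preimage of $U_0\times V_0$ contains a line of $\Lambda_0^d$. Letting its variable range over $\Lambda$, we get a line of the subspace which, by (1), maps the swap into $\Delta$. So the common colour contains every swap. □

**Proof of Theorem 5.1.** Let $\Gamma$ be the memory alphabet of the learner, including the blank. Take a deterministic automaton with state set $Q$ which reads the convolution of old memory, datum and new memory, and accepts iff the update is correct. It ignores trailing columns of blanks.

Choose $b$ with $2^{b/2}>|\Gamma|$ and put $C=2\cdot2^{t|Q|^{2b}}$. Take $N$ from Lemma 5.2, and choose $T\geq2$ with $2^T\geq|\Gamma|^{tN}$. Three further numbers $K$, $B$ and $n$ will be chosen later, in this order.

The data will have the form $za$, with a payload $z$ and a *label* $a\in\{0,1\}^n$. Accordingly, the memory cells are divided into $t$ payload segments, the label segment and an infinite tail.

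**Step 1: Rounds.** We use crossing sequences in the sense of Hennie (1965). A *round* consists of $b$ consecutive data. Its *trace* lists, for each of the $t+1$ borders, the $b$ states in which the automaton crosses that border.

The *profile* of a segment depends on its memory content at the start of the round and on its part of the data. It is the set of all $(q,q')\in Q^b\times Q^b$ such that, for some choice of $b$ successive new contents, the segment takes the automaton from $q_i$ to $q_i'$ in update $i$, for all $i$. The profile of the tail is the subset of $Q^b$ defined likewise, with acceptance in place of $q'$.

Choices for different segments which fit together at the borders can be glued into $b$ accepted updates. As the update is a function, these are the true updates. This has two consequences:

- The profiles determine the trace.
- The final content of a segment, or of the tail, is determined by its initial content, its part of the data and the trace.

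**Step 2: Forgetting a label.** The *situation* of a round consists of the initial content of the label segment and the profiles of the payload segments and the tail. There are $O(|\Gamma|^n)$ situations. In a given situation, a tuple of $b$ labels determines its *effect*, by which we mean the trace and the final content of the label segment. There are $O(|\Gamma|^n)$ effects. With the same initial memory and the same payloads, tuples with the same effect lead to the same memory.

Call a label $a$ *safe* in a situation if, for every set $F$ of at most $B$ labels, there are two tuples such that:

- each consists of $b$ distinct labels, and both have the same effect;
- $a$ occurs in the first but not in the second;
- no other label of either tuple is in $F$.

We claim that, for large $n$, at most $2^{n/2}$ labels are unsafe in any situation. Suppose otherwise, and choose a witness $F_a$ for each unsafe $a$. Join two distinct unsafe labels if one belongs to the witness of the other. Every subgraph of this graph has average degree at most $2B$. So there is an independent set of size at least $2^{n/2}/(2B+1)$.

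As $2^{b/2}>|\Gamma|$, two different $b$-element subsets of this set, listed increasingly, have the same effect. A label $a$ which lies in only one of them contradicts the choice of $F_a$. This proves the claim.

A random set of $K$ labels contains $b$ unsafe labels of a given situation with probability at most $K^b2^{-nb/2}$. By the union bound, for all $K,B$ and all sufficiently large $n$, there is a set $W$ of $K$ labels such that *in every situation fewer than $b$ members of $W$ are unsafe*.

**Step 3: Phases.** A *phase* consists of $T$ rounds. It starts from a given memory and a given set of *reserved* labels, which includes $W$. A *plan* is an increasing sequence $a_1<\cdots<a_T$ in $W$. An *input* is a sequence of $bT$ payloads.

Given a plan and an input, proceed as follows in round $j$. If $a_j$ is safe in the current situation, take the least pair of tuples witnessing this for the set $F$ of reserved labels, and reserve their labels. The bound $B$ will be large enough for this. Call the first tuple *open* and the second the *decoy*. Either may be used to label the payloads of the round, with the same resulting memory. The place of $a_j$ in the open tuple is the *marked* place of the round.

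The plan is *usable* if, for every input and every $j$, the label $a_j$ is safe in round $j$. By considering the first $j$ where this fails, we see that at most
$$Tb\,|P|^{bT}K^{T-1}\tag{2}$$
plans are unusable.

Fix a usable plan. The *record* of an input consists of the profiles of the payload segments in all rounds, together with the final contents of these segments. There are at most $(C/2)^T|\Gamma|^{tN}\leq C^T$ records.

By induction on the rounds, the record determines all situations, tuples and traces, and the contents of the label segment and the tail. So it determines the marked places and the final memory. Given the traces, each payload segment evolves independently of the others. The same induction therefore shows that, if an input takes some segments from one input and the remaining segments from another with the same record, then it has this record too.

Call $z,z'\in P^T$ *twins* if they are the payloads at the marked places of two inputs which have the same record and agree at all other places. Let $\Delta$ be generated by the sums $\sum_j(z_j-z'_j)$ for twins $z,z'$.

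Let $U\times V$ be a product set. Among the inputs from $(U\times V)^{bT}$, those with the most frequent record form a rectangle of density at least $C^{-T}$. By averaging, we can fix the payloads at the unmarked places so that the remaining rectangle $\mathcal U\times\mathcal V\subseteq U^T\times V^T$ still has density at least $C^{-T}$. Any two of its members are twins.

So Lemma 5.2 applies. By (S1), since $m\mid k$ and the twin relation is symmetric, there are a line $\ell$ and twins $(z^h,z'^h)$, $1\le h\le H$, with
$$\sum_{h=1}^H\sum_{j=1}^T(z^h_j-z'^h_j)=k\,\ell(\kappa).\tag{3}$$
Call the line together with this list a *certificate* of length $H$. For each relation on $P^T$ which admits a certificate, fix one. This gives a finite set of certificates, independent of $K$, $B$ and $n$. Let $H^*$ be the sum of their lengths.

A pair of twins $z,z'$ yields three data sequences $\sigma,\sigma',\sigma_0$ for the phase, *all ending in the same memory*. The sequences $\sigma$ and $\sigma'$ use the two witnessing inputs, with the open tuple in the rounds where $z_j\neq z'_j$ and with the decoy elsewhere. The sequence $\sigma_0$ uses the first input and decoys only.

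Thus $\sigma$ and $\sigma'$ differ only in that $\sigma$ has $z_ja_j$ where $\sigma'$ has $z'_ja_j$, for the $j$ with $z_j\ne z'_j$. Within each of the three sequences, all other labels are distinct and were not reserved before the phase.

**Step 4: Collecting phases.** Start with the empty memory and with only $W$ reserved. Call a plan *finished* once some certificate, of length $H$ say, has occurred with this plan in $H$ phases.

As long as there is a plan which is currently usable and unfinished, run a phase with it. If the certificate of this phase occurs for the $h$-th time with this plan, use its $h$-th pair of twins. The next phase starts from the common final memory and the enlarged set of reserved labels.

There are at most $K^TH^*$ phases, so $B=K+2bT(K^TH^*+1)$ suffices. At the end, every unfinished plan is unusable. By (2), the fraction of unfinished plans is $O(1/K)$, with a constant independent of $B$ and $n$.

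Hence, for any given size and all large $K$, a random subset of $W$ of that size contains no unfinished plan with positive probability. Colour the finished plans by the certificates which finished them. By Ramsey's theorem we obtain a set $W_0\subseteq W$, of any size prescribed in advance, all of whose plans were finished by the same certificate. The size needed below depends only on $k$, $T$ and the finite set of certificates. This fixes $K$, then $B$, then $n$.

From now on, (3) refers to the common certificate. For every $h\leq H$ and every plan $a$ in $W_0$, there is a phase $(h,a)$ with the plan $a$ and the twins $z^h,z'^h$.

We build two data sequences $\tau$ and $\tau'$ by going through all phases in order. If a phase is used *positively*, it contributes $\sigma$ to $\tau$ and $\sigma'$ to $\tau'$. If it is used *negatively*, the roles are exchanged. An unused phase contributes $\sigma_0$ to both. Whatever choices are made, $\tau$ and $\tau'$ lead to the same memory.

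**Step 5: Cancellation.** Form a directed multigraph on $P$, with an edge $(h,j)$ from $z^h_j$ to $z'^h_j$ whenever these two payloads differ. Paths and cycles may traverse edges backwards, and are regarded as signed sums of edges.

By (3), every connected component contains equally many of the $\ell(\lambda_i)$ and of the $\ell(\lambda'_i)$, counted with multiplicity. So there are a permutation $\pi$ and simple paths $\Pi_i$ from $\ell(\lambda_i)$ to $\ell(\lambda'_{\pi(i)})$, for $1\le i\le r$. Again by (3), the sum of all edges minus $k\sum_i\Pi_i$ is an integer circulation. Write it as a sum of simple cycles, with repetitions allowed.

Divide $W_0$ into a lower, a middle and an upper third. Give each path and each cycle in these lists its own label from the middle third. Also choose plans $a^1,\ldots,a^H$ from the middle third, all of whose labels are new and distinct. Use the phases $(h,a^h)$ positively.

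Place the following *tokens* on each edge $(h,j)$:

- $k$ tokens $(a,\pm)$ for each path through it, where $a$ is the label of the path and the sign is the direction of traversal;
- one such token for each cycle through it;
- one token $(a^h_j,-)$.

The signs on each edge add up to zero. So its tokens can be grouped into pairs $(a,+),(a',-)$, and in each pair $a\neq a'$.

For each pair choose new *private* labels, $j-1$ from the lower third and $T-j$ from the upper third. Inserting $a$ or $a'$ at place $j$ gives two plans. Use the phase with index $h$ and the first plan positively, and the phase with index $h$ and the second plan negatively. As $T\geq2$, all phases selected so far are different. Leave the others unused.

We now count the words of $\tau$ and $\tau'$ according to their labels.

- The words with labels outside $W$ are the same in both sequences, and each occurs once.
- A private label, or a label of some $a^h$, either does not occur or is used once positively and once negatively on a single edge. In the second case, both sequences contain both ends of that edge with this label, once each.
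- With the label of a cycle, both sequences contain every vertex of the cycle once.
- With the label of $\Pi_i$, both sequences contain every inner vertex of the path $k$ times. The first vertex occurs $k$ times in $\tau$ and not in $\tau'$. The last vertex occurs $k$ times in $\tau'$ and not in $\tau$.

Let $y_i$ and $y'_{\pi(i)}$ be the first and last vertex of $\Pi_i$, each followed by the label of $\Pi_i$. These $2r$ words are distinct. Choose a place $\nu\le N$ at which $\ell$ has its variable, and put $p=(\nu,N+\nu,\ldots,(t-1)N+\nu)$. Then all words of $\tau$ and $\tau'$ belong to $Y_{tN+n,p}$, and $y_i|p=\lambda_i$ and $y'_i|p=\lambda'_i$. So $p$ and these $2r$ words form a key $c$.

The sequence $\tau$ contains each $y_i$ exactly $k$ times and no $y'_i$, and the reverse holds for $\tau'$. Every other word occurs equally often in both, and at most $k$ times. Append to both the same sequence, consisting of the missing occurrences of the words in $L_{c0}\cap L_{c1}$ and then of pause symbols. This gives $k$-texts for $L_{c0}$ and $L_{c1}$. The learner has the same memory after $\tau$ and $\tau'$, so all later conjectures agree. □

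The two texts produce the same set of infinitely recurring conjectures, although $L_{c0}\neq L_{c1}$. This proves the second claim of Theorem 3.1.

## 6. Conclusion

Hölzl et al. (2017) showed that verification from $k$-text is equally powerful for all $k$. For automatic learning, every $k$ gives a different criterion, and repeating each datum a fixed number of times accounts for all inclusions between them. Table 1 collects the behaviour of the families $\mathcal L_m$. These satisfy the tell-tale condition because their members are finite.

| Type of text | Status of $\mathcal L_m$ for automatic learners | Reference |
|---|---|---|
| Fat | Learnable | Jain, Luo and Stephan (2012) |
| $k$-text, $m\nmid k$ | Learnable, by one learner for all such $k$ | Proposition 3.6, Theorem 4.1 |
| $k$-text, $m\mid k$ | Verifiable, not partially learnable | Hölzl et al. (2017); Theorem 5.1 |
| Balanced | Verifiable, not partially learnable | Hölzl et al. (2017); Theorem 5.1 |

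Table 1: The families $\mathcal L_m$ on different types of text

For every automatic family, the set of $k$ for which it is learnable from $k$-text is closed under divisors. Corollary 3.2 realises every such set which is defined by finitely many forbidden divisors. It remains open which other sets occur, and in particular whether $\{1\}$ does. It is also open whether a family which is learnable from $k$-text for each $k$ separately is always learnable from balanced text.
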